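\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{claim}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{alg}{Algorithm}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\e}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\es}{\varnothing}

\title{Optimal root finding in nearest neighbor trees on arbitrary point sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Points with distinct pairwise distances arrive in uniformly random order, and each is joined to its nearest predecessor. Given the positions and the unlabeled tree, we want a small set of vertices that contains the first point with probability at least $1-\e$. For uniform points on the $d$-dimensional torus, Brandenberger, Marcussen, Mossel and Sudan asked whether a set of size polylogarithmic in $L=\log(1/\e)^{\vphantom{1}}$'s argument $1/\e$ is enough. We show that, for every $d\ge2$, this fails for a density that is bounded away from zero and infinity and equals one outside an arbitrarily small ball. For this density the optimal size is $\exp(\Theta(\sqrt L))$, as for uniform attachment trees.

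We also determine the optimal size in the worst case over all point sets, for small $\e$. It is $\Theta(L/\log L)$ on the line, $\exp(\Theta(\sqrt{L\min\{d,L\}}))$ in $\R^d$ for $d\ge 2$, and $\Theta(1/\e)$ over all metric spaces. The constants are absolute and the algorithms run in polynomial time. Along the way we answer in the negative the question of the same authors on uncovered vertices in arbitrary point sets. We do not settle their question for the exactly uniform density.
\end{abstract}

\maketitle

\section{Introduction}

Network archaeology asks how much of the past of a growing network can be read from its present state. Its basic problem is root finding: return a few vertices, one of which is likely to be the oldest. For uniform attachment trees, error probability $\e$ requires $\exp(\Theta(\sqrt{\log(1/\e)}))$ candidates \cite{BDL,AFKLT}.

Brandenberger, Marcussen, Mossel and Sudan \cite{BMMS} brought geometry into this problem. They considered nearest neighbor trees grown from uniform points on the torus $\T^d$, with the positions visible to the algorithm. Write $L=\log(1/\e)$. On the circle they found that $\Theta(L/\log L)$ candidates are necessary and sufficient, far fewer than for uniform attachment. For fixed $d\ge2$ their bounds are $\Omega(L/\log L)$ and $\exp(O(L/\log L))$. They asked whether $L^d$ candidates suffice (their Question~1). They also asked whether the number of \emph{uncovered} vertices, those that survive their geometric pruning rule, is polylogarithmic in the number of points, both for uniform points (Question~2) and for an arbitrary point set in random order (Question~3).

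Behind these questions lies a general one: does seeing the geometry make the root much easier to find? We answer it when the distribution of the points is not prescribed. The large gain found in \cite{BMMS} holds for every point set on the line. In every higher dimension it can be lost completely, even when the density is within constant factors of uniform.

\subsection*{The model}
Let $S$ be a set of $n\ge2$ points in a metric space. We always assume that $S$ is \emph{generic}, meaning that its pairwise distances are distinct. Given an order $\pi=(x_1,\dots,x_n)$ of $S$, join each $x_t$, $t\ge2$, to its \emph{parent} $p(x_t)$, the nearest of $x_1,\dots,x_{t-1}$. The result is the \emph{nearest neighbor tree} $T_n$, with \emph{root} $x_1$.

We take $\pi$ uniformly at random. This includes independent samples from any density on $\R^d$ or $\T^d$: such a sample is almost surely generic, and its order is uniform given the set of points.

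\subsection*{Root finding without assumptions on the points}

\begin{defn}
An \emph{embedded root finding algorithm} receives $S$, its distances and the edges of $T_n$, but not the order. It may be randomized, and it returns a \emph{confidence set} $H\subseteq S$. Its \emph{error} is $\P\{x_1\notin H\}$. We consider the least $K$ for which some algorithm with $|H|\le K$ has error at most $\e$:
\begin{itemize}
\item on every generic finite subset of $\R^d$, denoted $K_d(\e)$;
\item on every generic finite metric space, denoted $K_\infty(\e)$;
\item on $n$ independent samples from a known density $g$ on $\T^d$, for every $n$, denoted $K_g(\e)$.
\end{itemize}
\end{defn}

In the last setting an algorithm can simulate further arrivals, so the optimal error is nondecreasing in $n$. Hence $K_g(\e)$ is unchanged if the guarantee is required only as $n\to\infty$, as in \cite{BMMS}.

Our first theorem shows that a bounded, local change of the uniform density rules out polylogarithmic confidence sets. Let $\U_n$ be the set of uncovered vertices of $T_n$; the definition is recalled in Section~\ref{sec:feasible}.

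\begin{thm}\label{thm:density}
Let $d\ge2$ and let $O\subseteq\T^d$ be a nonempty open set. There are a probability density $g$ on $\T^d$, bounded away from $0$ and $\infty$ and equal to $1$ outside $O$, and constants $c,C>0$ such that
\[
\exp(c\sqrt{L})\le K_g(\e)\le\exp(C\sqrt{L})
\]
for all sufficiently small $\e$. Moreover, $\E|\U_n|\ge n^c$ for all sufficiently large $n$.
\end{thm}

Conditioning on the sample gives $n$-point subsets of $\T^d$ for which a random order leaves at least $n^c$ uncovered vertices in expectation. So Question~3 of \cite{BMMS} has a negative answer for every $d\ge2$. Questions~1 and~2 concern the exactly uniform density, and we do not settle them. Theorem~\ref{thm:density} shows that no argument using only upper and lower bounds on the density can answer them positively. Its lower bound also applies to algorithms that see only the edge lengths, or only the tree.

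Our second theorem gives the worst case over all point sets, including the dependence on the dimension.

\begin{thm}\label{thm:minimax}
There are absolute constants $c,C,\e_0>0$ such that the following hold for $\e\le\e_0$.
\begin{enumerate}
\item[(i)] On the line, $cL/\log L\le K_1(\e)\le CL/\log L$.
\item[(ii)] For every $d\ge2$,
\[
c\sqrt{L\min\{d,L\}}\le\log K_d(\e)\le C\sqrt{L\min\{d,L\}}.
\]
The upper bound also holds for generic subsets of $\T^d$.
\item[(iii)] Over all metric spaces, $c/\e\le K_\infty(\e)\le C/\e$.
\end{enumerate}
The upper bounds are attained by deterministic algorithms that run in time $O(n^3)$ given the distances.
\end{thm}

Thus embedded root finding is possible in every metric space. In the worst case its cost in $\R^d$ moves from the uniform attachment rate, for bounded $d\ge2$, to a polynomial in $1/\e$, once $d$ is of order $L$.

\subsection{Challenges and proof ideas}

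For an arbitrary point set, the length of an edge says little about its age. We replace length by rank, the number of points that are closer to one endpoint than the other endpoint is. In any metric space, late edges have small rank. In $\R^d$ we then follow the scheme of \cite{BMMS}, which searches around the old-looking edges inside a subtree of bounded degree. For uniform points and fixed $d$, retuning the search radius in their algorithm already gives $\exp(O(\sqrt L))$. Ranks are what make this bound independent of the distribution.

The lower bounds are the main part of the paper. The constructions in \cite{BMMS} prescribe the position of every candidate, so their probability is at most exponentially small in the number of candidates. To go beyond a linear bound in $L$, the candidates have to appear without being paid for one by one. Call a vertex \emph{feasible} if some order starting with it produces the observed tree. We show that if a tree on $n$ points has $K+2$ feasible vertices on average, then every set of $K$ vertices has error at least $\exp(-O(\log^2n))$. It therefore suffices to make the number of feasible vertices polynomial in $n$.

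We do this with a self-similar density. At each scale, a path of feasible vertices advances along a thin box and then forks, with more than one branch surviving on average. A density that is positive everywhere creates a difficulty, because a single stray point arriving ahead of the path can make its whole continuation infeasible. We prevent this by grading the density so that the surrounding region fills up through short steps.

In high dimension we want $e^{\Omega(d)}$ surviving branches at each step. Here the difficulty is that the many potential descendants of a vertex tend to arrive before it. We add a second copy of the tree, which arrives very early and absorbs these premature points.

\subsection{Related work}

Confidence sets for the root were introduced by Bubeck, Devroye and Lugosi \cite{BDL}. Their lower bounds were shown to be sharp for uniform attachment in \cite{AFKLT} and for preferential attachment in \cite{CCLLR}. Crane and Xu \cite{CX} based inference on counting the histories compatible with a tree, and our lower bounds also count histories. Recent work treats noisy observations \cite{DLM} and individual arrival times \cite{BBJ} in non-geometric trees.

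Nearest neighbor trees go back to Steele \cite{Steele}. Aldous \cite{Aldous} studied the planar partitions that they induce. Lichev and Mitsche \cite{LM} studied their degrees and heights, and asked whether the root can be found. The closest work to ours is \cite{BMMS}. We know of no earlier root finding results for non-uniform points, and of no earlier matching bounds in a fixed dimension $d\ge2$.

\subsection{Notation}
Throughout, $L=\log(1/\e)$ and logarithms are natural unless a base is shown. The edge created by $x_t$ is $e_t$. The \emph{depth} of a vertex is its graph distance from the root. Distances in $\R^d$ and $\T^d$ are Euclidean. We write $y_+=\max\{y,0\}$.

\subsection{Organization}
Section~\ref{sec:warmup} treats general metric spaces. Section~\ref{sec:feasible} describes the feasible vertices, relates them to lower bounds, and treats the line. Section~\ref{sec:upper} gives the algorithm in $\R^d$ and $\T^d$. Section~\ref{sec:density} proves Theorem~\ref{thm:density}, and Section~\ref{sec:high} completes the proof of Theorem~\ref{thm:minimax}. Section~\ref{sec:open} lists open questions.

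\section{Warm-up: Root finding in any metric space}\label{sec:warmup}

For distinct $u,v\in S$, define the rank and the weight by
\[
\rho(u,v)=\#\{z\in S\setminus\{u\}:\dist(u,z)<\dist(u,v)\},\qquad
\wt(uv)=\frac{\min\{\rho(u,v),\rho(v,u)\}}{n}.
\]
For each $u$, at most $\lceil\delta n\rceil$ points $v$ have $\rho(u,v)<\delta n$.

\begin{lem}\label{lem:light}
For $t\ge3$ and $0<\delta\le1$, we have $\P\{\wt(e_t)\ge\delta\mid x_1,x_2\}\le(1-\delta)^{t-3}$.
\end{lem}

\begin{proof}
Condition also on $x_t$. If $\wt(e_t)\ge\delta$, then none of the $\lceil\delta n\rceil$ nearest neighbors of $x_t$ in $S$ precedes it. This is impossible if $x_1$ or $x_2$ is one of them. Otherwise reveal $x_3,\dots,x_{t-1}$ in turn. As long as these neighbors have been avoided, the next point avoids them with probability at most $1-\delta$.
\end{proof}

\begin{alg}\label{alg:metric}
Given an integer $K\ge1$, return the endpoints of the $K$ edges of largest weight, breaking ties arbitrarily. If there are fewer edges, use all of them.
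\end{alg}

\begin{lem}\label{lem:metric}
In any metric space, Algorithm~\ref{alg:metric} returns at most $2K$ vertices and has error at most $48/K$.
\end{lem}

\begin{proof}
We may assume $n>K$. Let $Y=\wt(e_2)$ and $N=\#\{t\ge3:\wt(e_t)\ge Y\}$. If the algorithm fails, then $N\ge K$. The $j$th index counted by $N$ is at least $j+2$, and $N^2=\sum_{j\le N}(2j-1)$. Hence Lemma~\ref{lem:light} gives
\[
\E[N^2\mid x_1,x_2]\le\sum_{t\ge3}2(t-2)(1-Y)^{t-3}=2/Y^2.
\]
For $y\ge1/n$ we have $\P\{Y<y\}\le2\lceil yn\rceil/(n-1)\le8y$. We apply Markov's inequality on each event $\{2^j/K\le Y<2^{j+1}/K\}$, and find
\[
\P\{N\ge K\}\le\P\{Y<2/K\}+\sum_{j\ge1}\P\{Y<2^{j+1}/K\}\cdot2\cdot4^{-j}\le\frac{16}K+\frac{32}K.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(iii)]
The upper bound is Lemma~\ref{lem:metric}. For the lower bound, let $S=\{0,1,\dots,2K\}$ with $\dist(i,j)=a_i+a_j$ for $i\ne j$, where $a_0=0$ and $a_i=2^i$ for $i\ge1$. With probability $1/(2K+1)$ the point $0$ arrives second. The tree is then the star centered at $0$, and the root is a uniformly random leaf. So every algorithm returning $K$ vertices has error at least $1/(4K+2)$.
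\end{proof}

\section{Feasible roots}\label{sec:feasible}

\subsection{Structural information}

\begin{defn}
A vertex $v$ is \emph{feasible} if some order of $S$ that starts with $v$ produces the same edges as $\pi$. The set of feasible vertices is $F_n$. A non-root vertex $x$ \emph{blocks} a vertex $z\ne x$ if $\dist(x,z)<\dist(x,p(x))$.
\end{defn}

A vertex can only block vertices that arrive after it. Note also that the tree and the root determine all parents, since the parent of a vertex is its neighbor on the path to the root.

\begin{lem}\label{lem:char}
Let $x_1=v_0,v_1,\dots,v_k=v$ be the path from the root to $v$. Then $v$ is feasible if and only if
\begin{enumerate}
\item[(F1)] $\dist(v_i,v_{i+1})<\dist(v_i,v_j)$ whenever $j>i+1$, and
\item[(F2)] no vertex off the path blocks a vertex on the path.
\end{enumerate}
In that case the same edges are produced by the order $\pi^v$ that lists $v_k,\dots,v_0$ and then the other points in their original order.
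\end{lem}

\begin{proof}
Assume (F1) and (F2). In $\pi^v$, each $v_i$ with $i<k$ attaches to $v_{i+1}$, by (F1). A vertex off the path keeps its old predecessors and gains only path vertices. By (F2), it keeps its parent.

Conversely, let $\pi'$ start with $v$ and produce the same edges. In $\pi'$ the path arrives in the order $v_k,\dots,v_0$, which gives (F1). Let $x$ be off the path, and let $v_i$ be its last ancestor on the path. It has the same parent in both orders. If $x$ blocks $v_j$, then $v_i,x,v_j$ arrive in this order under $\pi$, so $i<j$. Under $\pi'$, therefore, $v_j$ precedes $v_i$ and hence $x$. This is impossible, as $v_j$ is closer to $x$ than $p(x)$ is.
\end{proof}

The \emph{lune} of an edge $ab$ is the set of points whose distances to $a$ and to $b$ are both less than $\dist(a,b)$. In \cite{BMMS}, a vertex is \emph{covered} if it, or one of its ancestors, lies in the lune of an edge incident to its own parent. The remaining vertices form $\U_n$.

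\begin{lem}\label{lem:structure}
The set $F_n$ has the following properties.
\begin{enumerate}
\item[(a)] It is a subtree containing the root, and it can only grow as further points arrive.
\item[(b)] No feasible vertex lies in the lune of an edge. In particular, $F_n\subseteq\U_n$.
\item[(c)] If $a,b\in F_n$ are distinct neighbors of $v$, then $\dist(a,b)>\max\{\dist(a,v),\dist(b,v)\}$.
\item[(d)] It can be computed from the algorithm's input in time $O(n^3)$.
\end{enumerate}
\end{lem}

\begin{proof}
A vertex does not block earlier vertices. So (F1) and (F2) pass from $v_k$ to $v_{k-1}$, and they survive later arrivals. This gives (a).

For (b), use an order that starts with the feasible vertex $z$, and take an edge not containing $z$. Its later endpoint preferred the other endpoint to $z$, so $z$ is not in the lune. The inclusion then follows from (a). For (c), in an order starting with $a$, the vertex $b$ prefers $v$ to $a$; now exchange $a$ and $b$.

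For (d), fix a candidate root, which determines the parents and the blocking relation. An order produces the given tree with this root exactly when every other vertex follows its parent and precedes the vertices that it blocks. Such an order exists exactly when these $O(n^2)$ constraints contain no cycle.
\end{proof}

\subsection{From feasible vertices to lower bounds}

Let $F_n^{k}$ be the set of feasible vertices of depth at most $k$. The next two statements hold for a fixed $S$ and hence, by conditioning on $S$, for independent samples.

\begin{lem}\label{lem:lower}
Every algorithm returning at most $K$ vertices has error at least $n^{-k}\,\E(|F_n^k|-K)_+$.
\end{lem}

\begin{proof}
By conditioning on its randomness, we may assume that the algorithm is deterministic. Consider the pairs $(\pi,v)$ such that $v\in F_n^k$ is not returned when the order is $\pi$. There are at least $n!\,\E(|F_n^k|-K)_+$ of them. For each pair, $\pi^v$ gives the same input as $\pi$ and has root $v$, so the algorithm fails on $\pi^v$.

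The pair $(\pi,v)$ can be recovered from $\pi^v$ and the set of positions that the path occupies in $\pi$. This set consists of $1$ and at most $k$ further elements of $\{2,\dots,n\}$, so it has at most $n^k$ possible values. Thus each order on which the algorithm fails is counted at most $n^k$ times.
\end{proof}

\begin{cor}\label{cor:lower}
If $\E|F_n|\ge K+2$, then every algorithm returning at most $K$ vertices has error at least $n^{-\lceil2\log_2n\rceil}$.
\end{cor}

\begin{proof}
We use the fact that the label of a parent is uniform, as in \cite{LM}. We claim that $\E\,2^{\mathrm{depth}(x_t)}=t$, even conditionally on $x_t$ and on the set of its predecessors. This is clear for $t=1$. For $t>1$ the conditioning determines $p(x_t)$, whose position $j$ is uniform in $\{1,\dots,t-1\}$. Given $j$ and the set of the first $j-1$ points, the order of those points is uniform. By induction, the expectation is $\frac2{t-1}\sum_{j<t}j=t$.

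So the expected number of vertices of depth greater than $k$ is at most $n^22^{-k}$. For $k=\lceil2\log_2n\rceil$ we get $\E|F_n^k|\ge K+1$, and Lemma~\ref{lem:lower} applies.
\end{proof}

\subsection{The line}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(i)]
Suppose that a point arrives between two earlier points. The earlier tree is connected, so one of its edges spans the new point, which is then infeasible by Lemma~\ref{lem:structure}(b). Hence every feasible vertex is a running maximum or a running minimum.

Choose a location with at least $\lfloor n/2\rfloor$ points on each side, and return the $k$ nearest feasible vertices on each side of it. If the root is on the left and is not returned, then there are at least $k+1$ running maxima on the left. The $r$th largest point is a running maximum with probability $1/r$, independently over $r$. On the left we have $r>\lfloor n/2\rfloor$, so these probabilities sum to at most $1$. The same holds on the right, and the error is at most $2/(k+1)!$.

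The lower bound is essentially that of \cite{BMMS}. Take $K+1$ generic points on the line. Each of them is the root of some order that produces the path through consecutive points. So every algorithm returning $K$ vertices has error at least $1/(K+1)!$.
\end{proof}

\section{Upper bound in Euclidean space}\label{sec:upper}

Let $S$ lie in $\R^d$ or $\T^d$, and put $\gamma=5^d$. Part (a) of the next lemma is Stone's lemma \cite{Stone}.

\begin{lem}\label{lem:cones}
{\rm(a)} For $v\in S$ and an integer $r\ge1$, at most $\gamma r$ points $u$ have $\rho(u,v)<r$.
{\rm(b)} The tree $F_n$ has maximum degree at most $\gamma$.
\end{lem}

\begin{proof}
A maximal set of unit vectors with pairwise distances at least $1/2$ has at most $\gamma$ elements, by comparing volumes. So the directions at $v$ split into at most $\gamma$ classes, within each of which all angles are less than $\pi/3$. If $u,u'$ are in the same class and $u'$ is closer to $v$ than $u$ is, then $\dist(u,u')<\dist(u,v)$. On the torus, represent each point by a lift nearest to $v$, and the same conclusion holds.

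Thus the $j$th closest point $u$ of a class has $\rho(u,v)\ge j-1$, which gives (a). By Lemma~\ref{lem:structure}(c), each class contains at most one feasible neighbor of $v$, which gives (b).
\end{proof}

\begin{alg}\label{alg:euclid}
Set
\[
k=\big\lceil\sqrt{L/d}\,\big\rceil,\qquad\delta=\frac{(\e/2)^{1/k}}{8\gamma k},\qquad\tau=1+\Big\lceil\frac1\delta\log\frac2{\delta\e}\Big\rceil.
\]

\noindent\textbf{Step 1.} Compute $F_n$, and select the $\tau$ edges of largest weight, or all edges if there are fewer.

\noindent\textbf{Step 2.} Return the feasible vertices within graph distance $k$ of an endpoint of a selected edge.
\end{alg}

\begin{lem}\label{lem:euclid}
If $d\le L$, Algorithm~\ref{alg:euclid} has error at most $\e$, returns $\exp(O(\sqrt{dL}))$ vertices, and runs in time $O(n^3)$.
\end{lem}

\begin{proof}
\textsc{Correctness.} If $n\le\tau$, all edges are selected and the root is returned. Otherwise $\delta n\ge1$ and $n\ge2k$. Call an edge \emph{heavy} if its weight is at least $\delta$. By Lemma~\ref{lem:light}, the probability that some $e_t$ with $t\ge\tau+2$ is heavy is at most $(1-\delta)^{\tau-1}/\delta\le\e/2$. If this does not happen, all heavy edges are selected.

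Now let $2\le t\le k+1$ and condition on $x_1,\dots,x_{t-1}$. If $e_t$ is not heavy, then $\rho(x_s,x_t)<\delta n$ or $\rho(x_t,x_s)<\delta n$ for some $s<t$. By Lemma~\ref{lem:cones}(a), this leaves at most $k(\gamma+1)\lceil\delta n\rceil\le4k\gamma\delta n$ choices for $x_t$, out of at least $n/2$. So none of $e_2,\dots,e_{k+1}$ is heavy with probability at most $(8k\gamma\delta)^k=\e/2$. The root is feasible and lies within distance $k$ of each of these edges. Hence the error is at most $\e$.

\textsc{Confidence set size.} Since $F_n$ is a subtree, the feasible vertices within distance $k$ of a vertex $u$ are within distance $k$ of the feasible vertex closest to $u$. By Lemma~\ref{lem:cones}(b) there are at most $2\gamma^k$ of them. So $|H|\le4\tau\gamma^k$, and
\[
\log(4\tau\gamma^k)=O(L/k+dk+\log L)=O(\sqrt{dL}).
\]

\textsc{Runtime.} Computing $F_n$ takes time $O(n^3)$, and the other steps are faster.
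\end{proof}

For $d>L$ we use Algorithm~\ref{alg:metric} instead. This proves the upper bounds in Theorem~\ref{thm:minimax}(ii) and Theorem~\ref{thm:density}.

\section{Lower bound for a bounded density}\label{sec:density}

Fix $d\ge2$. Constants in this section may depend on $d$ and on $O$.

\subsection{The density}

Let $\lambda=1/(100\sqrt d)$ and $c_\pm=(\frac45,\pm\frac35,0,\dots,0)$. For a small $w>0$, define
\[
\varphi_\pm(z)=c_\pm+\lambda z,\qquad D=[-4,4)^d,\qquad D_\pm=\varphi_\pm(D),\qquad Q=[0,\lambda]\times[0,w]^{d-1}.
\]
We call $Q\cup D_+\cup D_-$ the \emph{core}. For small $w$, the box $Q$ lies within $0.01$ of the origin and has diameter at most $1.1\lambda<0.01$. The cube $D_\pm$ lies within $0.04$ of $c_\pm$. Therefore:
\begin{equation}\label{eq:distances}
\begin{gathered}
0.95\le|a-z|\le1.05\quad(a\in Q,\ z\in D_\pm),\qquad\dist(D_+,D_-)\ge1.12,\\
\text{the core is at distance at least $2$ from the complement of $D$.}
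\end{gathered}
\end{equation}

Write $z_1$ for the first coordinate of $z$, and put $\kappa=w^{1/3}$. The box $Q$ behaves like a segment in the following sense.

\begin{claim}\label{claim:segment}
Let $w$ be small enough. Suppose that $a,b\in Q$ satisfy $|a_1-b_1|>\kappa$, that $|z|\le2/\lambda$, and that $z_1$ is not strictly between $a_1$ and $b_1$. Then $z$ is closer to whichever of $a,b$ has its first coordinate closer to $z_1$.
\end{claim}

\begin{proof}
We have $|z-a|^2-|z-b|^2=2\langle b-a,z-\frac{a+b}2\rangle$. The first coordinate contributes at least $\kappa^2/2$ to the absolute value of this inner product. The others contribute at most $3\sqrt d\,w/\lambda$, which is smaller.
\end{proof}

Partition the rest of $D$, outside the core, into boxes $W_1,\dots,W_M$ of positive volume and diameter at most $\lambda/2$. We call them \emph{cells}. Since $d\ge2$, the set $D\setminus(D_+\cup D_-)$ is connected. So we can number the cells in such a way that each one touches $Q$ or an earlier cell.

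For a small $\theta>0$, let $\mu$ be the probability measure on $D$ with these properties:
\begin{itemize}
\item it is uniform on each $W_j$, with $\mu(W_j)=\theta^j$;
\item it is uniform on $Q$, with $\mu(Q)=1-2\lambda^d-\sum_j\theta^j$;
\item its restriction to $D_\pm$ is $\lambda^d$ times the image of $\mu$ under $\varphi_\pm$.
\end{itemize}
The factor $\lambda^d$ is the Jacobian of $\varphi_\pm$, so the density of $\mu$ is the same at $z$ and at $\varphi_\pm(z)$. Almost every point lies in an image of $Q$ or of a cell under a finite composition of the maps $\varphi_\pm$. Hence the density takes at most $M+1$ values, all positive.

Finally, identify $D$ with a small cube inside $O$, small enough that torus distances within it are Euclidean. Let $g=1$ outside this cube. Inside it, let $g$ be proportional to the density of $\mu$, with total mass equal to the volume of the cube. Then $g$ is a probability density bounded away from $0$ and $\infty$.

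\subsection{The configuration at one scale}

Consider an infinite sequence of independent samples from $\mu$, and a sign $s$. Let $\tau_s$ be the time at which $D_s$ is first hit. Let $\cE_s$ be the event that
\begin{enumerate}
\item[(E1)] the first point lies in $Q$;
\item[(E2)] the points that arrive in $Q$ before $\tau_s$ have first coordinates more than $\kappa$ apart;
\item[(E3)] among these points, the one with the largest first coordinate arrives before $\tau_{-s}$;
\item[(E4)] the sets $D_s,W_1,\dots,W_M$ are first hit in this order.
\end{enumerate}
This event depends only on which of $Q,D_\pm,W_j$ contains each point, and on the positions of the points in $Q$. So it is independent of the subsequence of points in $D_s$. After applying $\varphi_s^{-1}$, that subsequence is again a sequence of independent samples from $\mu$.

\begin{lem}\label{lem:onescale}
The parameters $w$ and $\theta$ can be chosen so that $\mu(Q)\ge0.99$ and $\P(\cE_s)\ge0.54$.
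\end{lem}

\begin{proof}
Condition on (E1) and look only at points in the core. Let $q$ be the probability that such a point lies in $D_+$. With probability $1/2$ we have $\tau_s<\tau_{-s}$, and then (E3) holds. Otherwise, let $N_1$ count the points in $Q$ before $\tau_{-s}$, and let $N_2$ count those between $\tau_{-s}$ and $\tau_s$. These variables are independent, with $\P\{N_1>j\}=(1-2q)^j\ge1-2qj$ and $\E N_2\le1/q$. By symmetry and Jensen's inequality, the probability of (E3) in this case is
\[
\E\frac{N_1}{N_1+N_2}\ge\E\frac{N_1}{N_1+1/q}\ge\frac15\,\P\Big\{N_1\ge\frac1{4q}\Big\}\ge\frac1{10}.
\]
So (E1) and (E3) hold together with probability at least $0.55\,\mu(Q)$.

The number of points before $\tau_s$ is geometric with parameter $\lambda^d$. Hence the probability of (E2) tends to $1$ as $w\to0$, uniformly in $\theta$. Once $w$ and the cells are fixed, the probability of (E4) tends to $1$ as $\theta\to0$, and $\mu(Q)$ tends to $1-2\lambda^d>0.999$.
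\end{proof}

We also define $\cE_+$ for samples from $g$. The only change is that the cells now partition the whole torus outside the core, with the same conditions on their diameters and numbering. This event has some probability $p_0>0$, since it holds whenever the first points fall in $Q,D_+,W_1,W_2,\dots$ in turn. It is again independent of the subsequence in $D_+$.

\subsection{A feasible path through all scales}

Take an infinite sequence of samples from $g$. Fix signs $s_1=+$ and $s_2,\dots,s_h$. Put $D^0=\T^d$ and $D^i=\varphi_{s_1}\circ\dots\circ\varphi_{s_i}(D)$ for $1\le i\le h$. For $i\ge1$, the \emph{level-$i$ sequence} consists of the samples in $D^i$, written in the coordinates in which $D^i$ becomes $D$. The level-$0$ sequence is the whole sample.

\begin{lem}\label{lem:path}
Suppose that the level-$i$ sequence satisfies $\cE_{s_{i+1}}$ for each $0\le i<h$, and that the first point $v$ of the level-$h$ sequence lies in $Q$. Then $v$ is feasible in every $T_n$ that contains it.
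\end{lem}

\begin{proof}
When discussing level $i<h$, we use its coordinates and write $s=s_{i+1}$. A \emph{record} of level $i$ is a point that arrives in $Q$ before $\tau_s$ and has a larger first coordinate than all earlier points in $Q$. By (E1), the first point of the level is a record. Let $\Gamma$ list the records of levels $0,\dots,h-1$, followed by $v$. This list is in order of arrival and starts at the root. Its members of level greater than $i$ lie in the image of the core under $\varphi_s$.

\emph{The list $\Gamma$ is the path from the root to $v$.} By (E4), no cell is hit before $\tau_s$. Consider a record other than the first of its level. By \eqref{eq:distances} its nearest predecessor lies in $Q$. By (E2) and Claim~\ref{claim:segment}, this is the previous record.

Next consider the first point in $D_s$. It is within $1.05$ of every point of $Q$, and farther than that from $D_{-s}$ and from the complement of $D$. So its parent lies in $Q$. By Claim~\ref{claim:segment}, the parent is the last record of level $i$.

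\emph{Condition {\rm(F1)}.} Let $r$ be a record of level $i$ other than the last. By Claim~\ref{claim:segment}, the next record is closer to $r$ than the later records of that level. By \eqref{eq:distances}, it is also closer than every point of $D_s$.

Now let $r$ be the last record of level $i$, and let $y\in\varphi_s(Q)$ be its successor in $\Gamma$. In the coordinates of level $i+1$, the point $r$ has negative first coordinate and norm less than $2/\lambda$. So Claim~\ref{claim:segment} shows that $y$ is closer to $r$ than the other records of level $i+1$. Every remaining later member $y'$ of $\Gamma$ lies in $\varphi_s(D_{s'})$ for some sign $s'$. The vector $y-r$ is within $0.02$ of $c_s$, and $(y'-y)/\lambda$ is within $0.05$ of $c_{s'}$. Since $\langle c_s,c_{s'}\rangle\ge0.28$, we get $\langle y-r,y'-y\rangle>0$. Hence $|y'-r|>|y-r|$.

\emph{Condition {\rm(F2)}.} Let $x\notin\Gamma$, and let $i$ be the largest index with $x\in D^i$. If $i=h$, then $x$ arrives after all of $\Gamma$ and blocks none of it. Otherwise the members of $\Gamma$ that arrive after $x$ are records of level $i$, or lie in the image of the core under $\varphi_s$. There are three cases.
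\begin{itemize}
\item Suppose $x\in Q$. It is not the first point in $Q$, so its edge is shorter than $0.01$ and it blocks nothing in $D_s$. If a record arrives after $x$, then $x$ arrives before $\tau_s$ and is not a record. By Claim~\ref{claim:segment}, the latest record before $x$ is closer to $x$ than every later record.
\item Suppose $x\in D_{-s}$. By (E3), all records of level $i$ precede $x$. Its edge has length at most $1.05$, and $D_s$ is at distance at least $1.12$.
\item Suppose $x\in W_j$. By (E4), all records of level $i$ precede $x$. Moreover, $Q$ or a cell touching $W_j$ has been hit before, whichever the numbering provides. So the edge of $x$ has length at most $\lambda/2+1.1\lambda<2\lambda$. Since $x\notin D_s$, \eqref{eq:distances} shows that the image of the core under $\varphi_s$ is at distance at least $2\lambda$ from $x$.
\end{itemize}
In each case $x$ blocks no member of $\Gamma$. Lemma~\ref{lem:char} completes the proof.
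\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
The upper bound was proved in Section~\ref{sec:upper}. The conditions that Lemma~\ref{lem:path} places on different levels are independent. So they all hold with probability at least $0.99\,p_0\,(0.54)^{h-1}$.

The set $D^h$ has mass $\beta\lambda^{dh}$, where $\beta$ is the mass of $D$. Put $n_h=\lceil2h/(\beta\lambda^{dh})\rceil$. Then $D^h$ is hit by time $n_h$, except with probability at most $4^{-h}$. The $2^{h-1}$ choices of signs give disjoint sets $D^h$, and hence distinct vertices $v$. For large $h$, therefore,
\[
\E|F_{n_h}|\ge2^{h-1}\big(0.99\,p_0\,(0.54)^{h-1}-4^{-h}\big)\ge\frac{p_0}{2}(1.08)^{h-1}.
\]
We have $\log n_h=O(h)$, and $F_n$ grows with $n$. So $\E|\U_n|\ge\E|F_n|\ge n^c$ for some $c>0$ and all large $n$.

Finally, take $n=\lfloor\exp(\sqrt L/2)\rfloor$. For small $\e$ we have $n^{-\lceil2\log_2n\rceil}>\e$. Corollary~\ref{cor:lower} then gives $K_g(\e)>n^c-2$, which is the lower bound after decreasing $c$.
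\end{proof}

The proof applies unchanged to samples from $\mu$ in Euclidean space, with level $0$ treated like the other levels. Taking $d=2$ and embedding the plane in $\R^d$, we get an absolute constant $c>0$ such that, for small $\e$,
\begin{equation}\label{eq:planar}
K_d(\e)\ge K_2(\e)\ge\exp(c\sqrt L)\qquad\text{for all }d\ge2.
\end{equation}

\section{Lower bound in high dimensions}\label{sec:high}

In this section all constants are absolute.

\begin{prop}\label{prop:high}
There is a constant $C$ such that the following holds for all integers $m\ge10^9$, $h\ge1$ and $d\ge C\log m$. There is a generic finite set in $\R^d$ on which every algorithm returning at most $m^{h/2}$ vertices has error at least $m^{-Ch^2}$.
\end{prop}

\subsection{Structural information}

Put $b=m^2$ and $\alpha=\sqrt{0.9}$. Consider the complete $b$-ary tree of height $h$. Its \emph{nodes} are the words $u$ of length $|u|\le h$ over an alphabet of size $b$. We write $u^-$ for the parent of $u$, and we count a node among its own descendants. Give the edge from $u^-$ to $u$ the cost $\alpha^{2|u|}$. Let $A(u,v)$ be the total cost of the path between $u$ and $v$.

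The following embedding reuses directions periodically across scales, an idea that goes back to Assouad \cite{Assouad}.

\begin{lem}\label{lem:embed}
There are points $z_u$ in a Euclidean space of dimension $O(\log b)$ such that $|z_u-z_{u^-}|=\alpha^{|u|}$ and
\[
0.99\,A(u,v)\le|z_u-z_v|^2\le1.01\,A(u,v)\qquad\text{for all nodes }u,v.
\]
\end{lem}

\begin{proof}
Fix a large integer $P$ and a small $\eta>0$. Label each non-root node by its length modulo $P$ together with its last $P$ letters, or all its letters if it is shorter. There are at most $P(b+1)^P$ labels. In dimension $O(\eta^{-2}P\log b)$ we can assign unit vectors to the labels so that distinct labels have inner product at most $\eta$ in absolute value. Indeed, normalized random sign vectors work, by Hoeffding's inequality. Let $a_u$ be the vector of the label of $u$. Put $z_\es=0$ and $z_u=z_{u^-}+\alpha^{|u|}a_u$.

Let $u\ne v$ have their last common ancestor at depth $\ell$. Then $z_u-z_v$ is a signed sum of the vectors $\alpha^{|y|}a_y$ along the path, with at most two terms at each depth greater than $\ell$. The terms with $|y|>\ell+P$ have total norm at most $2\alpha^{\ell+P+1}/(1-\alpha)$.

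The other terms have distinct labels. Different depths give different residues, and two nodes of the same depth differ in letter $\ell+1$, which is among their last $P$ letters. So the squared norm of the sum of these terms differs from $\sum\alpha^{2|y|}$ by at most $\eta\,(2\alpha^{\ell+1}/(1-\alpha))^2$. Since $A(u,v)\ge\alpha^{2(\ell+1)}$, the lemma follows for suitable absolute constants $P$ and $\eta$.
\end{proof}

Using one more coordinate, we give each node two \emph{sites}, a \emph{guard} and a \emph{road site}:
\[
G_u=(z_u,0),\qquad R_u=\big(z_u,\sqrt{3/2}\;\alpha^{|u|}\big).
\]

\begin{claim}\label{claim:sites}
The following comparisons hold strictly.
\begin{enumerate}
\item[(D1)] The road sites of the neighbors of $v$ are closer to $R_v$ than all remaining sites other than $R_v$.
\item[(D2)] If $v\ne\es$, then $G_v$ is closer to $G_{v^-}$ than to any road site. Also, $G_\es$ is closer to $R_\es$ than to any other road site.
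\item[(D3)] Let $u$ be at tree distance at least $2$ from $v$, and not a descendant of $v$. Then both sites of every descendant of $v$ are closer to $G_v$ than to $R_u$.
\end{enumerate}
\end{claim}

\begin{proof}
We measure squared distances in units of $\alpha^{2|v|}$. If $u$ is at tree distance at least $2$ from $v$, then $A(u,v)\ge0.9+0.81$, so $|z_u-z_v|^2\ge1.69$.

For (D1), the road site of a neighbor is at squared distance at most $1+\frac32(\alpha^{-1}-1)^2<1.01$ from $R_v$. Guards are at squared distance at least $1.5$, and the other road sites at least $1.69$.

For (D2), we have $|G_v-G_{v^-}|^2=1$. If $|u|\le|v|+1$, the last coordinate gives $|G_v-R_u|^2\ge1.35$. Otherwise $|G_v-R_u|^2\ge1.69$. From $G_\es$, the squared distance is $1.5$ to $R_\es$, it is $2.25$ to road sites of depth one, and it is at least $1.69$ to deeper ones.

For (D3), let $X$ be a site of a descendant $y$ of $v$. We have $A(y,v)\le9$ and $A(v,u)\ge2$. Therefore
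\[
|X-R_u|^2-|X-G_v|^2\ge0.99\,(A(y,v)+2)-(1.01\,A(y,v)+1.5)\ge0.3.\qedhere
\]
\end{proof}

\subsection{The tree configurations}

Replace each site by a ball around it. Take the balls so small that (D1)--(D3) hold for all choices of points in them, and that two points of one ball are closer to each other than to any other ball.

Put $M=b^{10}$. Let points arrive in the balls according to independent Poisson processes in time, each point being uniform in its ball. The rate is $m^{-|u|}$ at $R_u$ and $M^{h+1-|u|}$ at $G_u$. The total rate $\Lambda$ satisfies $1\le\Lambda\le3M^{h+1}$. In order of arrival, the points are independent samples from a density on $\R^d$.

We use two sequences of times,
\[
s_i=b^{-5}M^{i-h}\quad(-1\le i\le h),\qquad t_i=m^{i-1}\quad(0\le i\le h+1).
\]
Note that $s_h<t_0$. Let $\cA$ be the event that there is exactly one arrival by time $s_{-1}$, and that it is at $R_\es$. Then $\P(\cA)=s_{-1}e^{-\Lambda s_{-1}}\ge s_{-1}/2$.

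Fix a leaf $u$, with ancestors $\es=u_0,u_1,\dots,u_h=u$. Let $N$ be the set of nodes within tree distance $2$ of this path. It has at most $b^2$ nodes at each depth, and it contains the parent of each of its non-root nodes. Let $\cE_u$ be the following event, which concerns only arrivals after time $s_{-1}$.
\begin{enumerate}
\item[(a)] For each $v\in N$, with $i=|v|$, the guard $G_v$ has an arrival in $(s_{i-1},s_i]$. No other site of a descendant of $v$ has an arrival by time $s_i$.
\item[(b)] For $1\le i\le h$, the site $R_{u_i}$ has exactly one arrival by time $t_{i+1}$, and this arrival is in $(t_{i-1},t_i]$. The road sites of the children of $u_i$ have no arrival by time $t_i$. The site $R_\es$ has no arrival by time $t_1$.
\end{enumerate}

\begin{claim}\label{claim:prob}
$\P(\cE_u\mid\cA)\ge(4000m)^{-h}$.
\end{claim}

\begin{proof}
The event asks for at least one arrival in each guard window, exactly one in each road window, and none in a certain set of sites and times. This forbidden set is disjoint from the windows, so the requirements are independent of each other and of $\cA$.

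Each guard window has intensity $b^{-5}(M-1)\ge b^4$. So all of them are hit with probability at least $(1-e^{-b^4})^{(h+1)b^2}\ge2^{-(h+1)}$. Each road window has intensity $m^{-i}(t_i-t_{i-1})\ge1/(2m)$.

For $v\in N$ of depth $i$, the sites of the descendants of $v$, other than $G_v$, have total rate at most $2bM^{h-i}+2b^{h-i}\le4bM^{h-i}$. So (a) forbids a total intensity of at most $4b^{-4}|N|\le h+1$. In (b), the site $R_{u_i}$ has intensity $m^{-i}t_{i+1}=1$ up to time $t_{i+1}$, including its window. The road sites of the children have total intensity at most $b\,m^{-i-1}t_i=1$. Altogether, using $h+1\le2h$,
\[
\P(\cE_u\mid\cA)\ge2^{-(h+1)}e^{-3(h+1)}(2m)^{-h}\ge(8e^6m)^{-h}\ge(4000m)^{-h}.\qedhere
\]
\end{proof}

\begin{claim}\label{claim:feasible}
On $\cA\cap\cE_u$, the first point at $R_u$ has depth $h$ and is feasible in every $T_n$ that contains it.
\end{claim}

\begin{proof}
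Let $y_i$ be the first point at $R_{u_i}$, so that $y_0$ is the root. When $y_i$ arrives, for $i\ge1$, the site $R_{u_{i-1}}$ contains only $y_{i-1}$, and the road sites of the children of $u_i$ are empty. By (D1), $y_i$ attaches to $y_{i-1}$. Condition (F1) also follows from (D1).

For (F2), let $x$ be off the path. If $x$ is not the first point at its site, then its parent is at the same site. So it can block only later points at that site, and these are not on the path. If $x$ is the first point at its site, there are three cases.
\begin{itemize}
\item The site is $G_v$ with $v\in N$. If $v\ne\es$, then $G_{v^-}$ was hit earlier, by (a). If $v=\es$, then $y_0$ arrived earlier. In either case (D2) applies.
\item The site is $R_v$, where $v$ is off the path and is a child of some $u_i$. Then $y_i$ arrived earlier, by (b) or by $\cA$. By (D1), it is closer to $x$ than the other path vertices.
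\item The site belongs to a descendant of a node $v$ at tree distance exactly $2$ from the path, and it is not $G_v$. By (a), $G_v$ was hit earlier, so (D3) applies.
\end{itemize}
In each case $x$ has a predecessor that is at least as close to it as every path vertex. So $x$ blocks no path vertex.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:high}]
Let $n=\lceil\Lambda m^hb^{2h}\rceil$, so that $\log n=O(h\log m)$. Given $\cA$, the expected number of arrivals by time $t_h$ is at most $2\Lambda m^h$. So this number exceeds $n$ with probability at most $2b^{-2h}$. We sum Claims~\ref{claim:prob} and~\ref{claim:feasible} over the $b^h=m^{2h}$ leaves and use $m\ge10^9$. This gives
\[
\E\big[\,|F_n^h|\;\big|\;\cA\,\big]\ge(m/4000)^h-2b^{-h}\ge m^{h/2}+1.
\]
For $K=\lfloor m^{h/2}\rfloor$, it follows that $\E(|F_n^h|-K)_+\ge\P(\cA)\ge s_{-1}/2$. The same bound then holds conditionally on some generic value $S$ of the set of the first $n$ points. By Lemma~\ref{lem:lower}, the error on $S$ is at least $n^{-h}s_{-1}/2\ge m^{-Ch^2}$.
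\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:minimax}(ii)]
Let $\Delta=\min\{d,L\}$, and let $C$ be as in Proposition~\ref{prop:high}. Put
\[
m=\lfloor\exp(\Delta/(2C))\rfloor,\qquad h=\big\lfloor\sqrt{L/\Delta}\,\big\rfloor\ge1.
\]
If $m<10^9$, then $\Delta$ is bounded by an absolute constant and \eqref{eq:planar} suffices. Otherwise $d\ge C\log m$ and $Ch^2\log m\le L/2$, so $m^{-Ch^2}>\e$. Proposition~\ref{prop:high} gives $\log K_d(\e)\ge\frac h2\log m=\Omega(\sqrt{L\Delta})$.
\end{proof}

\section{Conclusion and open questions}\label{sec:open}

We determined the worst-case size of confidence sets for embedded root finding, up to a constant factor on the line and in general metric spaces, and up to a constant in the exponent in $\R^d$. In each fixed dimension $d\ge2$, the worst-case rate is already reached by a density bounded away from zero and infinity.

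\medskip
\noindent\textbf{The uniform density.} By Corollary~\ref{cor:lower}, a positive answer to Question~1 of \cite{BMMS} would force $\E|F_n|$ to be polylogarithmic in $n$. This suggests a concrete first step.

\smallskip
\noindent\textbf{Question 1.} For uniform points on $\T^2$, is $\E|F_n|$ bounded? If so, how large must $\sup g/\inf g$ be before $\E|F_n|$ can grow polynomially?

\medskip
\noindent\textbf{Regularity of the density.} The density in Theorem~\ref{thm:density} oscillates at every scale near a Cantor set.

\smallskip
\noindent\textbf{Question 2.} Can $K_g(\e)$ be superpolylogarithmic in $1/\e$ for a continuous, strictly positive density $g$ on $\T^d$?

\medskip
\noindent\textbf{Less information.} Our algorithms compare distances between points that are not adjacent in the tree.

\smallskip
\noindent\textbf{Question 3.} For arbitrary generic point sets in $\R^d$, with $d$ fixed, can $\exp(O(\sqrt L))$ be achieved from the edge lengths alone, or from the tree alone?

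\end{document}
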